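# Robust portfolio choice with intra-horizon VaR and CVaR: asymptotically sharp ruin and drawdown bounds for uncorrelated returns

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an investor who keeps a constant position in $n$ risky assets for $T\le\infty$ periods and knows only the means and covariances of the returns, which are serially uncorrelated. Risk is measured on the largest cumulative loss within the horizon. We determine the capital that keeps the worst-case probability of ruin below a given level, with exact first and second terms as an effective horizon tends to infinity. The expansion is uniform in $T$, in the nonnegative Sharpe ratio $s$, and in ruin levels bounded away from one. In particular, for unit variance and fixed $s>0$, the worst-case probability of ever exhausting a capital $a\to\infty$ is
$$\frac{\big(\log(a/s)+\gamma+2+\log(4/\pi)+o(1)\big)^2}{\pi^2as},$$
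where $\gamma$ is Euler's constant. Worst-case VaR and CVaR, which agree in one period, separate over long horizons: for fixed $s>0$ and a fixed level, the former stays bounded while the latter grows like $\log^3T$. We also find the exact leading constants for the maximum drawdown and for pairwise independent fair $\pm1$ returns. Optimal portfolio rules follow, with a riskless asset under ellipsoidal mean ambiguity, and without one for a known mean and a vanishing ruin level.

**Keywords** Robust portfolio choice · Intra-horizon risk · Ruin probability · Value-at-Risk · Conditional Value-at-Risk · Rademacher–Menshov inequality

**Mathematics Subject Classification** 91G10 · 60E15 · 90C22

## 1 Introduction

Since Roy (1952), means and covariances have been used to bound the probability of a financial disaster when the distribution of returns is unknown. For a single date the resulting portfolio theory is well understood. El Ghaoui et al. (2003) computed the worst-case Value-at-Risk (VaR), and Chen et al. (2011) the worst-case Conditional Value-at-Risk (CVaR). The two coincide; see Lotfi and Zenios (2018), and Li (2018) for other risk measures. Paç and Pınar (2014) obtained closed-form portfolio rules with a riskless asset and an ambiguous mean. An investor who is marked to market, however, fails on the first date at which losses exhaust the capital. The aim of this paper is to find how much protection means and covariances give against that event.

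Intra-horizon risk has been studied in parametric models by Boudoukh et al. (2004) and Bakshi and Panayotov (2010), and drawdown in scenario models by Chekhlov et al. (2005). The distribution-free bounds of Hájek and Rényi (1955), Chow (1960), Marshall (1960) and Dubins and Savage (1965) require independence or a martingale property, and neither follows from covariance information. We use instead the set of all return processes with given means and covariances and no serial correlation, as Rujeerapaiboon et al. (2016) did for terminal growth rates. Over a finite horizon, the worst-case probability is the value of a semidefinite program whose size grows with the horizon (Olkin and Pratt 1958; Vandenberghe et al. 2007; Zymler et al. 2013). To our knowledge, its sharp asymptotic value has not been determined.

A logarithmic factor is to be expected from Rademacher (1922) and Menshov (1923), and their inequality gives upper bounds for moving barriers by standard arguments (Fazekas and Klesov 2001). For the mean square of a driftless maximum, the problem is equivalent to computing a factorization norm of the triangular matrix of ones. These norms are $\pi^{-1}\log T+O(1)$ (Angelos et al. 1992; Mathias 1993). For the norm relevant here, the best estimate we know places the additive constant between $0.701$ and $0.748$ (Henzinger et al. 2025). A special case of our Lemma 3 shows that it equals $(\gamma+\log(16/\pi))/\pi\approx0.702$.

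In Sect. 2 we prove our main result, a two-term formula for the one-sided ruin problem with any nonnegative drift and a finite or infinite horizon. The proof expresses the worst case through a product of $2\times2$ matrices, which can be estimated for all distributions of the ruin time at once. In Sect. 3 we compare robust VaR with robust CVaR and treat the maximum drawdown. We also show that, without drift, restricting the returns to pairwise independent coin tosses asymptotically halves the worst case but does not remove the logarithm. Sections 4 and 5 derive portfolio rules with and without a riskless asset. Throughout, positions are constant and gains accumulate additively. The risk formulas are asymptotic, and we do not give rates for their error terms.

## 2 Ruin probability and robust VaR under distribution ambiguity

Let $\xi_t\in\mathbb R^n$ be the returns in period $t$. The set $\mathbb D$ consists of all laws of the process with
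$$\mathbb E[\xi_t]=\mu,\qquad \mathrm{Cov}[\xi_t]=\Gamma\succ0,\qquad \mathrm{Cov}[\xi_t,\xi_{t'}]=0\quad(t\ne t').$$
The investor restores the position $x\neq0$ at the start of every period. Put $\sigma_x=\sqrt{x^\top\Gamma x}$ and $s=\mu^\top x/\sigma_x$. The loss accumulated by date $t$ is
$$\sigma_x(W_t-st),\qquad W_t=Z_1+\dots+Z_t,\qquad Z_t=-x^\top(\xi_t-\mu)/\sigma_x .$$

The $Z_t$ form a *white noise*: they are centered and orthonormal. Every white noise arises in this way, as in the projection property of Popescu (2007). Indeed, take $\xi_t=\mu-Z_t\Gamma x/\sigma_x$ plus independent centered normal vectors with covariance $\Gamma-\Gamma xx^\top\Gamma/\sigma_x^2$. We may therefore work with $\sigma_x=1$.

For a confidence level $\theta=1-\alpha$, let $\mathrm{VaR}_\theta(L)=\inf\{a:\mathbb P(L>a)\le\alpha\}$. Let $\mathrm{CVaR}_\theta(L)$ be the maximum of $\mathbb E[L\mid E]$ over events $E$ of probability $\alpha$, on an atomless space. With suprema taken over all white noises, define
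$$\Psi_T(a,s)=\sup\,\mathbb P(W_t\ge a+st\text{ for some }1\le t\le T),$$
$$\mathrm{RVaR}_T(s)=\sup\,\mathrm{VaR}_\theta\Big(\sup_{1\le t\le T}(W_t-st)\Big)=\inf\{a:\Psi_T(a,s)\le\alpha\},$$
and define $\mathrm{RCVaR}_T(s)$ in the same way with CVaR.

For $T=1$ both measures equal $\kappa-s$, where $\kappa=\sqrt{\theta/(1-\theta)}$. The smaller quantity called robust VaR in Paç and Pınar (2014) is the minimizer of a worst-case auxiliary function. Here we use the worst-case quantile itself.

Let $a>0$, $s\ge0$ and $T\le\infty$, with $s>0$ if $T=\infty$. The *effective horizon* $T_*$ and the parameter $\beta\in[0,1]$ are given by
$$\frac1{T_*}=\frac1T+\frac sa,\qquad \beta=\frac{sT_*}{a}.$$
For $\alpha,\beta\in[0,1]$ put
$$D_{\alpha,\beta}(y)=(1-\alpha)(1-\beta)\cosh y+(\alpha+\beta-2\alpha\beta)\frac{\sinh y}{y}+\alpha\beta\,\frac{2\cosh y-2}{y^2},$$
$$g(\beta)=-2\int_0^1\log(1-\beta\omega)\,d\omega,$$
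$$c(\alpha,\beta)=\gamma+\log\frac{16}{\pi}+g(\beta)+\int_0^\infty\log\frac{D_{\alpha,\beta}(y)}{\cosh y}\,\frac{dy}{y^2}.\tag{1}$$
Since $D_{1,1}\le D_{\alpha,\beta}\le\cosh$, dominated convergence shows that $c$ is continuous on $[0,1]^2$. We fix an arbitrary $\alpha_0<1$ and assume $0<\alpha\le\alpha_0$ in the theorems.

**Theorem 1** *For every $\eta>0$ there is a number $T_\eta$, depending only on $\eta$ and $\alpha_0$, such that the following statements hold whenever $T_*\ge T_\eta$.*

1. *If $\pi a\sqrt{\alpha/T_*}\ge\log T_*+c(\alpha,\beta)+\eta$, then $\Psi_T(a,s)\le\alpha$.*
2. *If $\pi a\sqrt{\alpha/T_*}\le\log T_*+c(\alpha,\beta)-\eta$, then $\Psi_T(a,s)>\alpha$.*

The proof rests on three lemmas. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We shall use the standard fact that the trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks.

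Given vectors $u_1,\dots,u_k\in\mathbb R^T$ and a probability vector $p$, let $U$ be the matrix with rows $\sqrt{p_i}\,u_i^\top$. Let $\bar u=\sum p_iu_i$, and let $\sqrt p$ be the unit vector with entries $\sqrt{p_i}$. Define
$$\Phi_\alpha(p)=\operatorname{tr}\Big(\sum_ip_iu_iu_i^\top-\alpha\bar u\bar u^\top\Big)^{1/2}=\big\|(I-\alpha\sqrt p\sqrt p^{\,\top})^{1/2}U\big\|_1 .$$
The second expression gives
$$\|U\|_1-\|U\|\le\Phi_\alpha(p)\le\|U\|_1.\tag{2}$$
Part 1 of the next lemma is the CVaR version of a formula for the expected maximum due to Ahipaşaoğlu et al. (2019).

**Lemma 1** *Let $0<\alpha<1$, and let $Z$ range over the random vectors with mean $0$ and covariance $I$.*

1. *For all real $m_i$,*
$$\sup\,\mathrm{CVaR}_\theta\big(\max_i(u_i^\top Z-m_i)\big)=\max_p\Big\{\Phi_\alpha(p)/\sqrt\alpha-\sum_ip_im_i\Big\}.$$
2. *We have $\sup\mathbb P(\max_iu_i^\top Z\ge1)>\alpha$ provided that, for some $p$,*
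$$\frac{\Phi_\alpha(p)}{\sqrt\alpha}>1+\frac{\|U\|^2}{2(1-\sqrt\alpha)^2}.$$

*Proof* Let $E$ be an event of probability $\alpha$, and let $\tau$ be a random index whose conditional law given $E$ is $p$. The vector $V=\mathbf 1_Eu_\tau$ satisfies $\operatorname{tr}(\mathrm{Cov}\,V)^{1/2}=\sqrt\alpha\,\Phi_\alpha(p)$. The Cauchy–Schwarz inequality, applied in an eigenbasis of $\mathrm{Cov}\,V$, gives
$$\mathbb E[V^\top Z]\le\sqrt\alpha\,\Phi_\alpha(p).$$
Equality holds if $Z$ equals $(\mathrm{Cov}\,V)^{-1/2}(V-\mathbb EV)$ on the range of $\mathrm{Cov}\,V$ and an independent standard normal vector on its kernel. Maximizing over $E$ and $\tau$ proves part 1.

The hypothesis of part 2 persists when $\alpha$ is increased slightly. It is therefore enough to rule out that the supremum is less than $\alpha$. We use the duality theorem of Isii (1962): for a Borel set $S$, the supremum of $\mathbb P(Z\in S)$ equals the infimum of $\mathbb E\,q(Z)$ over quadratic polynomials $q\ge\mathbf 1_S$.

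Suppose that such a $q$ has $\mathbb E\,q(Z)<\alpha$ for $S=\{z:\max_iu_i^\top z\ge1\}$. Add a small multiple of $|z|^2$, and then replace $q$ by $(q-\min q)/(1-\min q)$, which does not increase its mean. We may thus assume that
$$q(z)=(z-z_0)^\top X(z-z_0),\qquad X\succ0.$$
Minimizing $q$ over each half-space gives $u_i^\top X^{-1}u_i\le(1-u_i^\top z_0)^2$. Put $w=Uz_0$, $\zeta=|w|$ and $\bar w=\sqrt p^{\,\top}w$. Then
$$\big\|[U\ \ w]\big\|_1\le\|UX^{-1/2}\|_F\,\big\|X^{1/2}[I\ \ z_0]\big\|_F\le\sqrt\alpha\,\sqrt{1-2\bar w+\zeta^2}.\tag{3}$$

We bound the left side from below in two ways. First, split $\mathbb R^k$ into the direction of $w$ and its orthogonal complement. The block inequality gives the lower bound $\|U\|_1-\|U\|+\zeta$. We have $\|U\|_1>\sqrt\alpha$ by (2), and the right side of (3) is at most $\sqrt\alpha(1+\zeta)$. Hence $\zeta\le\|U\|/(1-\sqrt\alpha)$.

Second, put $Q=(I-\alpha\sqrt p\sqrt p^{\,\top})^{1/2}$, and choose a contraction $O$ with $\Phi_\alpha(p)=\operatorname{tr}(O^\top QU)$. The matrix $[\,QO\ \ \ {-\sqrt\alpha}\sqrt p\,]$ is also a contraction. Pairing it with $[U\ \ w]$ gives the lower bound $\Phi_\alpha(p)-\sqrt\alpha\,\bar w$. The right side of (3) is at most $\sqrt\alpha(1-\bar w+\zeta^2/2)$, so $\Phi_\alpha(p)/\sqrt\alpha\le1+\zeta^2/2$. This contradicts the hypothesis. $\square$

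Now let $T$ be finite and put $b_t=a+st$. We use the time change that turns Brownian motion into a bridge (Doob 1949):
$$\omega_t=\frac{t/b_t}{T/b_T},\qquad 0=\omega_0<\omega_1<\dots<\omega_T=1.$$
Direct computation gives $1-\beta\omega_t=a/b_t$ and
$$\mathrm{Cov}\Big[\frac{W_t}{b_t},\frac{W_{t'}}{b_{t'}}\Big]=\frac{T_*}{a^2}K_{tt'},\qquad K_{tt'}=\min(\omega_t,\omega_{t'})-\beta\omega_t\omega_{t'},\tag{4}$$
$$\delta_t:=\omega_t-\omega_{t-1}=\frac{(1-\beta\omega_{t-1})(1-\beta\omega_t)}{T_*}.\tag{5}$$
Thus $\delta$ is a nonincreasing probability vector whose entries are at most $1/T_*$.

For a probability vector $p$, let $P=\operatorname{diag}(p)$, and let $\nu_p$ be the measure with mass $p_t$ at $\omega_t$. Let $\varphi(p)$ be the sum of the square roots of the eigenvalues of $(P-\alpha pp^\top)K$. If $u_t^\top Z=W_t/b_t$, then (4) gives
$$\Phi_\alpha(p)=\sqrt{T_*}\,\varphi(p)/a.\tag{6}$$
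Since $\int_0^\infty\log(1+\lambda y^2)y^{-2}dy=\pi\sqrt\lambda$ for $\lambda\geq0$, we have
$$\pi\varphi(p)=\int_0^\infty\log D_p(y)\,\frac{dy}{y^2},\qquad D_p(y)=\det\big(I+y^2(P-\alpha pp^\top)K\big).\tag{7}$$
The determinant is nonincreasing in $\alpha$ and, with the $\omega_t$ held fixed, in $\beta$. It satisfies $0\le\log D_p(y)\le y^2$. We compute it by the transfer matrix method for a string carrying point masses; see Kac and Krein (1974).

**Lemma 2** *Let $M=F_T\cdots F_1$, where*
$$F_t=\begin{pmatrix}1&0\\yp_t&1\end{pmatrix}\begin{pmatrix}1&y\delta_t\\0&1\end{pmatrix}.$$
*Then*
$$D_p(y)=(1-\alpha)\Big[(1-\beta)M_{22}+\beta\frac{M_{12}}y\Big]+\alpha\Big[(1-\beta)\frac{M_{21}}y+\beta\frac{\operatorname{tr}M-2}{y^2}\Big].\tag{8}$$
*If $\nu_p$ tends weakly to Lebesgue measure on $[0,1]$, then $D_p(y)-D_{\alpha,\beta}(y)\to0$ for every $y>0$.*

*Proof* Expanding the product, with $t_0=0$, gives
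$$M_{22}=\sum_{k\ge0}y^{2k}\sum_{t_1<\dots<t_k}\ \prod_{i=1}^kp_{t_i}(\omega_{t_i}-\omega_{t_{i-1}}).$$
The entry $M_{12}$ is the same sum with the extra factor $y(1-\omega_{t_k})$. The entries $M_{21}$ and $M_{11}-1$ are obtained from the terms with $k\ge1$ of these two sums, respectively, by deleting the factor $y\omega_{t_1}$.

The principal minor of $K$ on $t_1,\dots,t_k$ is $(1-\beta\omega_{t_k})\prod_i(\omega_{t_i}-\omega_{t_{i-1}})$. Therefore
$$D^0:=\det(I+y^2PK)=(1-\beta)M_{22}+\beta M_{12}/y.$$
The formula for a rank-one change of a determinant gives $D_p=D^0(1-\alpha+\alpha\,p^\top f)$, where $f+y^2KPf$ is the vector of ones. Extend $f$ to the function
$$f(\omega)=1-y^2\sum_t\big(\min(\omega,\omega_t)-\beta\omega\omega_t\big)p_tf_t .$$
It is piecewise linear, and its slope jumps by $y^2p_tf_t$ at $\omega_t$. It satisfies $f(0)=1$ and $(1-\beta)f'(1+)+\beta(f(1)-1)=0$.

Put $v=f'(0)/y$. Then $M$ maps $(1,v)$ to $(f(1),f'(1+)/y)$, and consequently
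$$vyD^0=-(1-\beta)yM_{21}-\beta(M_{11}-1),\qquad y\,p^\top f=M_{21}+v(M_{22}-1).$$
Eliminating $v$ and using $\det M=1$, we get $y^2D^0\,p^\top f=(1-\beta)yM_{21}+\beta(\operatorname{tr}M-2)$. This proves (8).

Each $k$-fold sum above is $1/k!$ times the integral, against $\nu_p^{\otimes k}$, of a continuous function with values in $[0,1]$ that vanishes on the diagonals. The entries of $M$ are therefore continuous under weak convergence. For Lebesgue measure, every power $y^j$ that occurs has coefficient $1/j!$. So the diagonal entries tend to $\cosh y$ and the others to $\sinh y$. $\square$

**Lemma 3** *As $T_*\to\infty$, uniformly in $\alpha\in[0,1]$ and in the other parameters, both $\pi\varphi(\delta)$ and $\pi\max_p\varphi(p)$ equal*
$$\log T_*+c(\alpha,\beta)+o(1).$$
*Moreover, if $\pi\varphi(p)\ge(1-o(1))\log T_*$, then $\nu_p$ tends weakly to Lebesgue measure.*

*Proof* It suffices to argue along sequences on which $\alpha$, $\beta$ and $\nu_p$ converge. Fix $Y\ge1$ and split the integral (7) at $Y$.

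*The range $y\le Y$.* This range contributes at most $Y$. If $\nu_p$ tends to Lebesgue measure, then by Lemma 2 and dominated convergence it contributes
$$\int_0^Y\log D_{\alpha,\beta}(y)\frac{dy}{y^2}+o(1)=\log\frac Y4-1+c(\alpha,\beta)-g(\beta)+\varepsilon_Y+o(1),\tag{9}$$
where $\varepsilon_Y\to0$ as $Y\to\infty$. The equality follows from (1), an integration by parts, and the classical integral $\int_0^\infty\log y\,\cosh^{-2}y\,dy=\log(\pi/4)-\gamma$.

*Preparations for $y\ge Y$.* Put $h(w)=\operatorname{arsinh}(w/2)$ and
$$J(w)=\int_Y^\infty h(yw)\frac{dy}{y^2}=\frac{h(Yw)}Y+\frac w2\operatorname{arsinh}\frac2{Yw}.$$
The function $J$ is concave. Its derivative at $\delta_t$ is $\ell_t/2$, where $\ell_t=\operatorname{arsinh}(2/(Y\delta_t))$. The tangent at $\delta_t$ and the bound $h(w)\le w/2$ give
$$J(w)\le(\delta_t+\ell_tw)/2\qquad(w\ge0).\tag{10}$$

The $\ell_t$ are nondecreasing. Since $b_t/b_{t-1}\le1+1/T_*$, formula (5) yields
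$$\ell_t=\log(4T_*/Y)-2\log(1-\beta\omega)+o(1),\tag{11}$$
uniformly in $t$ and in $\omega\in[\omega_{t-1},\omega_t]$. The functions $\log(1-\beta\omega)$ are bounded in $L^2[0,1]$, uniformly in $\beta$. Hence $\bar\ell=(\sum\delta_t\ell_t^2)^{1/2}$ and $q_t=\delta_t\ell_t^2/\bar\ell^{\,2}$ satisfy
$$\bar\ell=\log\frac{4T_*}Y+g(\beta)+o(1),\qquad 2\sum_tJ(\delta_t)=1+\bar\ell+o(1),\qquad\sum_t|q_t-\delta_t|\to0.\tag{12}$$

*Lower bound.* Take $p=\delta$, so that $\nu_p$ tends to Lebesgue measure. With $h_t=h(y\delta_t)$, the nonnegative matrix $F_t$ has the eigenvector $(1,e^{h_t})^\top$ with eigenvalue $e^{2h_t}$. The $h_t$ are nonincreasing, so coordinatewise
$$M\binom1{e^{h_1}}\ge e^{2\sum h_t}\binom1{e^{h_T}}\ge e^{2\sum h_t-h_1}\binom1{e^{h_1}}.$$
The Perron root of $M$ is thus at least $e^{2\sum h_t}/(1+y)$. The same bound holds for $\operatorname{tr}M$, because $\det M=1$.

Comparison with the case $\alpha=\beta=1$ of (8) shows that $\operatorname{tr}M\le(2+y^2)D_p(y)$. Therefore
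$$\int_Y^\infty\log D_\delta(y)\frac{dy}{y^2}\ge1+\bar\ell+o(1)-\int_Y^\infty\log\big((1+y)(2+y^2)\big)\frac{dy}{y^2}.$$
Add (9), use (12), and let first $T_*$ and then $Y$ tend to infinity. We obtain $\pi\varphi(\delta)\ge\log T_*+c(\alpha,\beta)-o(1)$.

*Upper bound.* Let $p$ be arbitrary. Fix $\omega\in(0,1)$ and $\rho\in[1/2,2]$. Put $\rho_t=\rho$ if $\omega_t\le\omega$ and $\rho_t=1$ otherwise, and let $r_t=\rho_t\bar\ell/\ell_t$. At step $t$ we measure a vector $(z_1,z_2)$ by the norm $(z_1^2+r_t^2z_2^2)^{1/2}$.

A $2\times2$ shear with off-diagonal entry $w\geq0$ has Euclidean operator norm $e^{h(w)}$. Hence $F_t$ expands the $t$-th norm by a factor of at most
$$\exp\big(h(yp_tr_t)+h(y\delta_t/r_t)\big).$$
Changing from one norm to the next costs nothing when $r_t$ does not increase. It increases at most once, by a factor of at most $2$. By (11), we also have $r_1\le2+o(1)$ and $(1-\beta)/r_T\le1+o(1)$.

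For $y\ge1$ we have $D_p\le D^0\le(1-\beta)M_{22}+M_{12}$. Applying $M$ to $(0,1)^\top$, we conclude that for large $T_*$ and all $y\ge Y$,
$$\log D_p(y)\le\log9+\sum_t\big[h(yp_tr_t)+h(y\delta_t/r_t)\big].$$
Integration and (10) give
$$\int_Y^\infty\log D_p(y)\frac{dy}{y^2}\le\frac{\log9}Y+1+\frac{\bar\ell}2\sum_t\Big(\rho_tp_t+\frac{q_t}{\rho_t}\Big).\tag{13}$$

Suppose the limit $\nu$ of $\nu_p$ is not Lebesgue measure. Choose $\omega$ so that $\nu\{\omega\}=0$ and $\nu[0,\omega]\ne\omega$. The sum in (13) tends to
$$2+(\rho-1)\nu[0,\omega]+(1/\rho-1)\omega,$$
which is less than $2$ for a suitable $\rho$ near $1$. Hence $\limsup\pi\varphi(p)/\log T_*<1$. This proves the last assertion of the lemma.

By the lower bound, that assertion applies to the maximizers of $\varphi$. For them we may add (9) to (13) with $\rho=1$. Letting first $T_*$ and then $Y$ tend to infinity completes the proof. $\square$

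*Proof of Theorem 1* Let $T$ be finite and $T_*$ large. In part 1, Lemma 3 and (6) give $\max_p\Phi_\alpha(p)<\sqrt\alpha$. By Lemma 1, the CVaR of $\max_tW_t/b_t$ is less than $1$ for every white noise. So the ruin probability is less than $\alpha$.

For part 2, multiplying $a$ and $s$ by a common factor greater than one preserves $T_*$ and $\beta$ and cannot increase $\Psi_T$. We may therefore assume equality in the hypothesis. Put $\Lambda=a\sqrt{\alpha/T_*}$, which is then large, and take $p=\delta$. Lemma 3, (4) and (6) give
$$\frac{\Phi_\alpha(\delta)}{\sqrt\alpha}=\frac{\varphi(\delta)}\Lambda\ge1+\frac\eta{2\pi\Lambda},\qquad\|U\|^2\le\|U\|_F^2\le\frac{T_*}{a^2}=\frac\alpha{\Lambda^2}.$$
Part 2 of Lemma 1 now applies.

Finally, $\Psi_\infty=\sup_T\Psi_T$. Either hypothesis for $T=\infty$ implies the same hypothesis, with $\eta/2$, for all large finite $T$. $\square$

**Corollary 1**

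1. *Let $N=\min\{T,1/(\alpha s^2)\}\to\infty$. Uniformly in the other parameters, $a=\mathrm{RVaR}_T(s)$ satisfies*
$$a=\frac1\pi\sqrt{\frac{T_*}\alpha}\,\big(\log T_*+c(\alpha,\beta)+o(1)\big),\tag{14}$$
*where $T_*$ and $\beta$ are evaluated at $a$. In particular,*
$$\mathrm{RVaR}_T(s)\sim\frac{2\lambda}{s+\sqrt{s^2+4\lambda/T}},\qquad\lambda=\frac{\log^2N}{\pi^2\alpha}.\tag{15}$$
2. *If $a/s\to\infty$ and $\log^2(a/s)=o(as)$, then*
$$\Psi_\infty(a,s)=\frac{\big(\log(a/s)+\gamma+2+\log(4/\pi)+o(1)\big)^2}{\pi^2as}.$$

*Proof* The number $a=\mathrm{RVaR}_T(s)$ is finite; for $T=\infty$ this follows from Theorem 1. Since $W_t/\sqrt t$ can have any standardized law, $a\ge\kappa\sqrt t-st$ for every $t\le T$. The choice $t=\lfloor(1-\alpha_0)N/4\rfloor$ gives $a>0$ and $a\ge st$. Hence $T_*\ge t/2\to\infty$. Applying Theorem 1 just above and just below $a$ gives (14).

From (14), $sT_*\le a$ and $T_*\le T$ we get $T_*/\log^2T_*\le N$ for large $N$. Thus $\log T_*\sim\log N$. Now (14) reads $a^2/T+sa\sim\lambda$, which is (15).

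For part 2, the product expansions of $\sinh$ and $\cosh$ give
$$\int_0^\infty\log\frac{\tanh y}y\,\frac{dy}{y^2}=\sum_{k\ge1}\Big(\frac1k-\frac1{k-1/2}\Big)=-\log4 .$$
Since $g(1)=2$, we find $c(0,1)=\gamma+2+\log(4/\pi)$. Apply Theorem 1 at the two levels $(\log(a/s)+c(0,1)\pm2\eta)^2/(\pi^2as)$, both of which tend to zero. $\square$

For martingale differences, the Hájek–Rényi–Chow inequality bounds the ruin probability by $\sum_tb_t^{-2}\le T_*/a^2$. Theorem 1 identifies the factor by which this bound must be multiplied when only covariances are known. For $s=0$ and small $\alpha$, the square-root-of-time rule for VaR must be multiplied by about $(\log T+2.205)/\pi$. At $T=250$ this expression is $2.46$, while its leading term alone is $1.76$.

Formula (15) also survives short-range serial correlation. Let $(Z_t)_{t\in\mathbb Z}$ range over the centered weakly stationary processes with a fixed spectral density $f$. Assume that $f$ is bounded, positive and Lipschitz at $0$, with long-run variance $f(0)=1$. Filtering by $f^{\mp1/2}$ passes between such a process and a white noise $Z'$. The difference $W_t-W_t'$ has transfer function bounded by $|\sqrt{f(u)}-1|/|\sin(u/2)|$, so its variance is bounded in $t$. When $a$ has the order given in (15), Chebyshev's inequality yields, for each fixed $\eta>0$,
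$$\mathbb P\big(|W_t-W'_t|\ge\eta b_t\text{ for some }t\le T\big)=O(T_*/a^2)=o(\alpha).$$
Changing $\alpha$ and $s$ by factors $1+O(\eta)$ changes (15) by a factor $1+O(\eta)$, and the claim follows.

## 3 Robust CVaR, drawdown and bounded returns

We need two elementary bounds. Let $c_j=4^{-j}\binom{2j}j$ and $G_k=\sum_{j=0}^{k-1}c_j^2=\pi^{-1}\log k+O(1)$. With $W_0=0$, every white noise satisfies
$$\mathbb E\max_{t\le k}W_t^2\le kG_k^2,\qquad\mathbb E\max_{0\le i<j\le k}(W_j-W_i)^2\le2kG_k^2.\tag{16}$$
These follow from the known square-root factorization of the summation matrix; see Fichtenberger et al. (2023). Since $\sum c_jz^j=(1-z)^{-1/2}$, we have $W_t=\sum_{i\le t}c_{t-i}X_i$ with $X_i=\sum_{j\le i}c_{i-j}Z_j$. Here $\mathbb E\sum_{i\le k}X_i^2\le kG_k$. The coefficient vectors $(c_{t-i})_i$ are nonnegative and have squared length at most $G_k$, so their differences have squared length at most $2G_k$. The Cauchy–Schwarz inequality gives (16).

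Below, $v_t$ denotes the vector with $v_t^\top Z=W_t$.

**Theorem 2**

1. *If $T\to\infty$, $s\geq0$ and $s\sqrt{\alpha T}$ stays bounded, then both $\mathrm{RVaR}_T(s)$ and $\mathrm{RCVaR}_T(s)$ equal*
$$\frac1\pi\sqrt{\frac T\alpha}\,\big(\log T+c(\alpha,0)+o(1)\big)-\frac{sT}2 .$$
2. *If $s>0$ and $\alpha$ are fixed and $T\to\infty$, then $\mathrm{RVaR}_T(s)$ stays bounded, whereas*
$$\mathrm{RCVaR}_T(s)\sim\frac{\log^3T}{12\pi^2\alpha s}.$$

*Proof* In part 1, (15) shows that $a=\mathrm{RVaR}_T(s)$ satisfies $sT/a=O(1/\log T)$. Thus $\beta\to0$ and
$$a\sqrt{T/T_*}=a\sqrt{1+sT/a}=a+sT/2+o\big(\sqrt{T/\alpha}\big).$$
The claim for VaR now follows from (14).

For CVaR, let $\varphi$ refer to $\beta=0$ and the grid $\omega_t=t/T$. Lemma 1 with $u_t=v_t$ gives
$$\mathrm{RCVaR}_T(s)=\sqrt{T/\alpha}\,\max_p\Big\{\varphi(p)-s\sqrt{\alpha T}\int\omega\,d\nu_p\Big\}.$$
The uniform $p$ gives the lower bound. A maximizer therefore has $\pi\varphi(p)\ge\log T-O(1)$. By Lemma 3, $\int\omega\,d\nu_p\to1/2$, and the upper bound follows.

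In part 2, boundedness of the VaR follows from Theorem 1. Fix $\eta>0$, and put $t_k=\lfloor(1+\eta)^k\rfloor$ and $n_k=t_{k+1}-t_k\sim\eta t_k$. For a large fixed $k_0$, let
$$S=\sum_{k\ge k_0,\ t_{k+1}\le T}\frac{\eta\log^2t_k}{4\pi^2\alpha s}\sim\frac\eta{\log(1+\eta)}\cdot\frac{\log^3T}{12\pi^2\alpha s}.$$

For the upper bound, use $\mathrm{CVaR}_\theta(L)\le\mathbb E[L_+]/\alpha$ and $(W_t-st)_+\le W_t^2/(4st)$. By (16),
$$\mathbb E\max_{t_k<t\le t_{k+1}}W_t^2\le\big(\sqrt{t_k}+G_{n_k}\sqrt{n_k}\big)^2\sim\eta t_k\log^2t_k/\pi^2 .$$
Summing over the blocks gives $\mathrm{RCVaR}_T(s)\le(1+o(1))S$.

For the lower bound, let $p$ spread the mass
$$w_k=\frac{n_k\log^2t_k}{4\pi^2\alpha s^2t_k^2}$$
uniformly over each block $(t_k,t_{k+1}]$ counted in $S$. These masses sum to less than one if $k_0$ is large. Put the remaining mass at $t=1$. Then $s\sum_ttp_t\le(1+\eta+o(1))S$, and $\|U\|^2\le\sum_ttp_t=O(S)$.

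By Lemma 3 with $\alpha=\beta=0$, the $k$-th diagonal block of $U$ has trace norm $\sqrt{w_kn_k}\,(\log n_k+O(1))/\pi$. The block inequality and (2) give $\Phi_\alpha(p)/\sqrt\alpha\ge(2-o(1))S$. By Lemma 1, $\mathrm{RCVaR}_T(s)\ge(1-\eta-o(1))S$. Finally let $\eta\to0$. $\square$

Over an infinite horizon with $s>0$, a finite capital thus meets a robust VaR requirement, while no finite capital meets the corresponding CVaR requirement. We turn to the maximum drawdown,
$$\mathrm{DD}_T=\max_{0\le i<j\le T}\big(W_j-W_i-s(j-i)\big).$$

**Theorem 3** *Fix $\alpha$ and $s\ge0$, and let $T\to\infty$. The worst-case VaR and the worst-case CVaR of $\mathrm{DD}_T$ are both asymptotic to*
$$\frac1\pi\sqrt{\frac{2T}\alpha}\,\log T\quad\text{if }s=0,\qquad\qquad\frac1{2\pi}\sqrt{\frac{2T}\alpha}\,\log T\quad\text{if }s>0 .$$

*Proof* Since VaR is at most CVaR, it suffices to bound CVaR from above and VaR from below. Let $\Delta_m$ be the maximum of $|W_j-W_i|$ over $0\le i<j\le T$ with $j-i\le m$. For $s=0$, the upper bound follows from (16) and $\mathrm{CVaR}_\theta(L)\le(\mathbb EL^2/\alpha)^{1/2}$.

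For $s>0$, take $m=\lceil\sqrt T\log^2T\rceil$ and $k=\lceil m\log T\rceil$. Then
$$\mathrm{DD}_T\le\Delta_m+(\Delta_T-sm)_+\le\Delta_m+\Delta_T^2/(4sm).$$
The last term has mean $O(\sqrt T)$ by (16), so its CVaR is $O(\sqrt T)$. Every pair counted in $\Delta_m$ lies in one of $\lceil T/k\rceil$ windows of length $k+m$. Hence
$$\mathbb E\Delta_m^2\le2\lceil T/k\rceil(k+m)G_{k+m}^2\sim2T\Big(\frac{\log T}{2\pi}\Big)^2,$$
which gives the upper bound.

For the lower bound, take instead $m=T$ if $s=0$ and $m=\lfloor\sqrt T\rfloor$ if $s>0$. Form $k=\lfloor T/m\rfloor$ disjoint blocks of $m$ consecutive dates. For $0<\eta<1$ put $b=(1-\eta)\pi^{-1}\sqrt{2T/\alpha}\,\log m$. Apply Lemma 1 to the vectors $(v_j-v_i)/b$, with $i<j$ in a common block and $p$ uniform.

The matrix $U^\top U$ has $k$ nonzero diagonal blocks and vanishes elsewhere. Each block equals $2mC_m/((m-1)kb^2)$, where $C_m$ is the covariance of $v_\tau$ for $\tau$ uniform on $\{1,\dots,m\}$. We have $\|C_m\|\le m$. Lemma 3 with $\alpha=1$ and $\beta=0$ gives $\operatorname{tr}C_m^{1/2}\sim\sqrt m\,\log m/\pi$.

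Thus $\|U\|\to0$ and $\|U\|_1\to\sqrt\alpha/(1-\eta)$. By (2) and part 2 of Lemma 1, for large $T$ some white noise has $\mathrm{DD}_T\ge b-sm$ with probability greater than $\alpha$. Since $sm=o(b)$, letting $\eta\to0$ finishes the proof. $\square$

Any fixed positive Sharpe ratio therefore halves the worst-case drawdown asymptotically, and a larger one does no better to leading order.

One might suspect that the logarithm is caused by very large returns. However, it is known to occur even for pairwise independent signs; see Narayanan (2022). We obtain the exact constant in that case.

**Theorem 4** *Fix $\alpha$, and restrict the $Z_t$ to pairwise independent fair $\pm1$ variables. As $T\to\infty$, the worst-case VaR and CVaR of $\max_{t\le T}W_t$ are both asymptotic to $(2\pi)^{-1}\sqrt{T/\alpha}\,\log T$.*

*Proof* For the upper bound, let $m=\lceil\sqrt T\rceil$. Then $\max_tW_t\le m+\max_{j\le T/m}|W_{jm}|$. Apply (16) to the normalized block sums.

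For the lower bound, choose an even $m\sim\sqrt T\log T$, put $k=\lfloor T/m\rfloor$, and fix $\alpha'\in(\alpha,1)$. Let $Z'$ and $E$ be as constructed in the proof of part 1 of Lemma 1, for $v_1,\dots,v_k$, uniform $p$ and level $\alpha'$. The vector $Z'$ takes $k+1$ values, each with probability at least $\alpha'/k$ when $k$ is large. Hence $|Z'_j|\le\sqrt{k/\alpha'}=o(\sqrt m)$.

Conditionally on $E$, the variable $\max_jW'_j/(G_k\sqrt{k/\alpha'})$ has mean at least $1-o(1)$ by Lemma 3. Its second moment is at most $1$ by (16). It therefore tends to $1$ in conditional probability.

Given $Z'$, choose independent even integers $S_j$ with mean $\sqrt{m-1}\,Z'_j$ and variance $1$, each within distance $4$ of its mean. This is possible by mixing the two-point law on the two even integers enclosing the mean with the two-point law on the next pair outward. Then $\mathbb ES_j=0$, $\mathbb E[S_iS_j]=m\mathbf 1_{i=j}$, and $|S_j|\le m$ for large $T$.

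Given the $S_j$, fill the blocks independently, taking for the $j$-th block a uniformly random string of $m$ signs with sum $S_j$. Use independent fair signs at the remaining dates. All signs have mean zero. Two signs in the same block have covariance $\mathbb E[S_j^2-m]/(m(m-1))=0$. Two signs in different blocks have covariance $\mathbb E[S_iS_j]/m^2=0$. The signs are thus pairwise independent.

Finally, $W_{jm}=\sqrt{m-1}\,W'_j+O(k)$ and $\log k\sim\frac12\log T$. So the VaR is at least $(1-o(1))(2\pi)^{-1}\sqrt{T/\alpha'}\,\log T$. Let $\alpha'\downarrow\alpha$. $\square$

## 4 Portfolio choice with a riskless asset under distribution and mean return ambiguity

Let a riskless asset with return $R$ be available, and measure losses relative to it, so that the loss in period $t$ is $-x^\top(\xi_t-Re)$. Here $e$ is the vector of ones. The mean of each $\xi_t$ may be any point of the ellipsoid
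$$\{\bar\mu:\ \|\Gamma^{-1/2}(\bar\mu-\mu^{\rm nom})\|_2\le\sqrt\epsilon\,\}$$
used by Paç and Pınar (2014), and it may change with $t$. Put $\tilde\mu=\mu^{\rm nom}-Re$ and $H=\tilde\mu^\top\Gamma^{-1}\tilde\mu$. The investor requires a worst-case mean return of at least $d>R$ per period:
$$\mu_x:=\tilde\mu^\top x-\sqrt\epsilon\,\sigma_x\ge d-R.\tag{17}$$

For finite $T$, let $\mathcal R_T(s)$ be the worst-case VaR or CVaR of either the intra-horizon loss or the drawdown, at unit variance. For $T=\infty$, let it be $\mathrm{RVaR}_\infty(s)$.

**Theorem 5** *Let $\epsilon<H$, $s_*=\sqrt H-\sqrt\epsilon$ and $\theta\ge s_*^2/(1+s_*^2)$. For each of these measures and horizons, the worst-case risk is minimized subject to (17) by*
$$x^*=\frac{d-R}{s_*\sqrt H}\,\Gamma^{-1}\tilde\mu,$$
*and the minimum is $(d-R)\mathcal R_T(s_*)/s_*$. In particular, as $(1-\theta)s_*^2\to0$, the least capital that keeps the probability of eventual ruin below $1-\theta$ is asymptotic to*
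$$\frac{d-R}{\pi^2(1-\theta)(\sqrt H-\sqrt\epsilon)^2}\,\log^2\frac1{(1-\theta)(\sqrt H-\sqrt\epsilon)^2}.$$

*Proof* The losses decrease as the portfolio mean increases, so the worst mean is $\mu_x$ in every period. The worst-case risk of $x$ is therefore $\sigma_x\mathcal R_T(\mu_x/\sigma_x)$.

By the Cauchy–Schwarz inequality, $\mu_x/\sigma_x\le s_*$. Hence every feasible $x$ has $\sigma_x\ge(d-R)/s_*$. Both bounds are attained at $x^*$. Since $\mathcal R_T$ is nonincreasing and $\mathcal R_T(s_*)\ge\kappa-s_*\ge0$, the portfolio $x^*$ is optimal. The last statement is (15) with $T=\infty$. $\square$

The portfolio $x^*$ is the one-period rule of Paç and Pınar (2014). What changes with the horizon is the capital needed to support it, which Corollary 1 and Theorems 2 and 3 determine asymptotically.

## 5 Portfolio choice with risky assets only

When all wealth is placed in risky assets, the horizon changes the portfolio as well. Assume that $\mu$ is known and is not a multiple of $e$. Put
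$$A=\mu^\top\Gamma^{-1}\mu,\qquad B=e^\top\Gamma^{-1}\mu,\qquad C=e^\top\Gamma^{-1}e .$$
We minimize the infinite-horizon robust VaR subject to $e^\top x=1$.

If $\mu^\top x\le0$, the risk is infinite by part 1 of Theorem 2 with $s=0$. Otherwise $0<s\le\sqrt A$. As $\alpha\to0$, formula (15) then gives, uniformly in $x$,
$$\sigma_x\mathrm{RVaR}_\infty(s)=(1+o(1))\frac{\sigma_x^2}{\mu^\top x}\,\frac{\log^2(1/(\alpha s^2))}{\pi^2\alpha}\ge(1+o(1))\frac{\sigma_x^2}{\mu^\top x}\,\frac{\log^2(1/\alpha)}{\pi^2\alpha},$$
with asymptotic equality for each fixed $x$. Asymptotically optimal portfolios must therefore asymptotically maximize
$$\frac{\mu^\top x}{\sigma_x^2}=\frac{(\mu^\top x)(e^\top x)}{x^\top\Gamma x}.$$

This is the generalized Rayleigh quotient of $(\mu e^\top+e\mu^\top)/2$ with respect to $\Gamma$. Its largest eigenvalue is $(B+\sqrt{AC})/2>0$. That eigenvalue is simple, with eigenvector $\Gamma^{-1}(\sqrt C\mu+\sqrt Ae)$, whose coordinates sum to $\sqrt C(B+\sqrt{AC})>0$. Every maximizing sequence with $e^\top x=1$ thus converges to the normalized eigenvector. This establishes our last result.

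**Theorem 6** *Suppose that there is no riskless asset, that $\mu$ is known and is not a multiple of $e$, and that $T=\infty$. As $\theta\to1$, the infimum of the robust VaR over $e^\top x=1$ is asymptotic to*
$$\frac{2\log^2(1-\theta)}{\pi^2(1-\theta)(B+\sqrt{AC})}.$$
*Any portfolios that attain this infimum within a factor $1+o(1)$ converge to*
$$x^*=\frac{\Gamma^{-1}\big(\sqrt C\,\mu+\sqrt A\,e\big)}{\sqrt C\,\big(B+\sqrt{AC}\big)}.$$

The one-period robust portfolios of Chen et al. (2011) and Paç and Pınar (2014) tend, as $\theta\to1$, to the minimum variance portfolio, whose mean is $B/C$. The portfolio of Theorem 6 has the strictly larger mean $\sqrt{A/C}$. It maximizes the ratio of mean to variance, which is also the classical criterion for avoiding ruin in a Brownian model.
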